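# Contextual Optimization Under Decision Misspecification: The Regret Attainable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear cost model can predict badly and still decide almost perfectly. We ask how much of this decision quality a polynomial-time learner can recover from arbitrary bounded data. For every compact convex decision set, the answer is given by one geometric quantity: the largest expected regret of a random convex combination of forecasts that each have regret at most $t$. In fixed decision dimension, a randomized ellipsoid method attains this quantity up to a factor polynomial in the number of parameters. No efficient method goes below a constant multiple of it unless NP ⊆ P/poly. The attainable regret is linear in the best-in-class regret on a ball, does not tend to zero with it on the nonnegative part of a ball, and can have any exponent in between. Over strongly convex decision sets, the optimal exponent is exactly $1/4$.

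## 1 Introduction

Routes, portfolios and schedules are often chosen before their costs are known. In contextual linear optimization, a model turns an observed context $x$ into a forecast $\hat c_\theta(x)$ of the cost vector $c$, and the decision minimizes the forecast cost over a convex set $W$. The model is judged by the true cost $\ell_P(\theta)$ of its decisions (Elmachtoub and Grigas, 2022).

Bennouna et al. (2025) measure the inadequacy of a model class by its *decision misspecification gap* $\gamma_{\rm dec}$, the regret of its best member. For any bounded convex $W$ and any level $\beta$, they introduce the CILO loss

$$\ell_P^\beta(\theta)=\min_{w(\cdot):\ \mathbb E\,c^\top w(x)\le\beta}\mathbb E\,\hat c_\theta(x)^\top w(x)\;-\;\min_{w(\cdot)}\mathbb E\,\hat c_\theta(x)^\top w(x),$$

where $w(\cdot)$ ranges over policies with values in $W$. Its nonzero minimizers are the models with $\ell_P(\theta)\le\beta$.

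Their method searches over $\beta$ for the optimal level. That level is out of reach in the worst case, because the problem contains binary classification. This leaves a quantitative question:

> *Given $W$ and $\gamma_{\rm dec}$, what is the lowest level at which a nonzero minimizer of the CILO loss can be found in polynomial time?*

Earlier work concerns the endpoints. Exact regret minimization is NP-complete, and zero regret can be attained efficiently when it is possible and the true optima are unique (Sun et al., 2023; Bucarey et al., 2023). Distribution-free approximation guarantees are known to us only for problems that reduce to classification. Appendix A.1 reviews the literature and the sources of our techniques.

### 1.1 Problem setup

Let $W\subset\mathbb R^d$ be compact and convex with diameter $1$, and write $W^\star(u)=\arg\min_{w\in W}u^\top w$. The hypothesis set is linear: $\hat c_\theta(x)=\Phi(x)\theta$, with $\theta\in\mathbb R^m$ and $m\ge2$. We assume $\|c\|\le1$ and $\|\Phi(x)\|_{\rm op}\le1$. The learner receives independent samples $(\Phi(x),c)$ from $P$.

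Suppose the downstream solver has tolerance $r\ge0$. The worst-case regret of a forecast $u$ is then

$$R_r(c,u)=\max\Big\{c^\top w:\ w\in W,\ u^\top w\le\min_{w'\in W}u^\top w'+r\Big\}-\min_{w\in W}c^\top w\ \in[0,1].$$

It can be evaluated by convex programming. Put $R=R_0$ and

$$\operatorname{Reg}_P(\theta)=\mathbb E\,R(c,\Phi(x)\theta),\qquad \gamma_r(P)=\inf_{\|\theta\|\le1}\mathbb E\,R_r(c,\Phi(x)\theta).$$

Thus $\operatorname{Reg}_P=\ell_P-\beta_{\min,P}$, where $\beta_{\min,P}=\mathbb E\min_{w\in W}c^\top w$. By compactness and dominated convergence, $\gamma_r\downarrow\gamma_0$ as $r\downarrow0$. When $c$ is a function of $x$, we have $\gamma_0=\gamma_{\rm dec}$. Our upper bounds also hold for noisy costs, but $\gamma_0$ then includes the regret caused by the noise.

Call $P$ *regular* if, for every $\theta\ne0$, the forecast is almost surely nonzero and has a unique optimal decision. These are Assumptions 1 and 7 of Bennouna et al. (2025). For regular $P$ and $\min\ell_P\le\beta<\mathbb E\max_{w\in W}c^\top w$, their Theorem 2 states that $\theta\neq0$ minimizes $\ell^\beta_P$ if and only if $\operatorname{Reg}_P(\theta)\le\beta-\beta_{\min,P}$. Our question therefore asks for the smallest regret that is attainable efficiently.

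### 1.2 Our contribution

We attach to $W$ a function $\omega_W$ that involves neither the features nor the data. When the best model has regret $t$, regret $\omega_W(t)$ is attainable up to a factor polynomial in $m$ (**Theorem 1**), and regret below a constant multiple of $\omega_W(t)$ is not (**Theorem 2**). Both statements hold for every $W$, with polynomially related tolerances. For strongly convex sets, we give an algorithm that is also polynomial in $d$ and prove that its exponent $1/4$ is optimal (**Theorem 3**). Finally, we determine $\omega_W$ for several families of sets (**Theorem 4**).

Section 2 defines $\omega_W$, Section 3 states the guarantees, and Section 4 gives the examples. The proofs are in the appendix.

## 2 Our approach

Call a convex combination of forecasts a *blend*. Convex methods cannot exclude a blend of forecasts that they accept. We measure what this costs.

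**Definition 1.** (Blending modulus) For $t,r\ge0$, let

$$\omega_W(t,r)=\sup\ \mathbb E_\lambda\,R\Big(c,\sum_{j=1}^k\lambda_ju_j\Big),$$

where $\lambda$ is uniform on the probability simplex. The supremum is over $k\le d+1$ and vectors $c,u_1,\dots,u_k$ in the unit ball with $R_r(c,u_j)\le t$ for every $j$.

The modulus is nondecreasing in $t$ and nonincreasing in $r$. Up to ties, the forecasts of regret at most $t$ form the zero set of a one-sample CILO loss. So $\omega_W$ measures how far these zero sets are from being convex.

The expectation cannot be replaced by a maximum. On a half disc, two forecasts of regret $t$ can have a blend of constant regret, but such blends are rare, and a learner can avoid them by randomizing. Our two main theorems show that convex cuts and randomization together are all that polynomial time offers.

## 3 Technical approach and theoretical guarantees

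### 3.1 Tractability

Fix $t,r\in(0,1/2]$, and put

$$n=\lceil1/t\rceil,\qquad N=\lfloor20m^2\log(4/r)\rfloor+1.$$

The algorithm maintains an ellipsoid of parameters, initially the unit ball. For each of $n$ samples, it does the following.

1. Propose a cut, together with a score $\tau\in[0,1]$. The score certifies that the parameters removed by the cut have regret about $\tau$ or more on this sample.
2. Apply the cut with probability $\tau$.
3. After every $N$ applied cuts, reset the ellipsoid to the unit ball.

The output is a random point near the center of one of the $n$ ellipsoids, chosen uniformly.

**Theorem 1.** *The algorithm can be implemented with $(dm/r)^{O(d)}$ arithmetic operations and evaluations of $R_{r/4}$ per sample. If $\gamma_r(P)\le t$, its output satisfies*

$$\mathbb E\operatorname{Reg}_P(\hat\theta)\le C_d\,m^{3d/2}\,\omega_W(Nt,r/4)\le C_d\,m^{3d/2}N\,\omega_W(t,r/4),$$

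*where $C_d$ depends only on $d$.*

The proof is in Appendix A.4. Step 2 cuts off a good model only at a rate bounded by its own regret, which forces the scores to be small on average. When a score is small, every forecast near the center is a blend of good forecasts.

### 3.2 Optimality

**Theorem 2.** *For every $d$ there is $b>0$ with the following property. Let $W\subset\mathbb R^d$, $t$ and $r$ depend arbitrarily on $m$, with $m^{-O(1)}\le r\le t\le1/2$, and put $r'=br^2/\sqrt m$. Suppose that a randomized algorithm runs in time polynomial in $m$ and, for all large $m$ and every $P$ with $\gamma_{r'}(P)\le t$, returns with probability at least $2/3$ a parameter with*

$$\operatorname{Reg}_P(\hat\theta)<b\,\omega_W(t,r).$$

*Then* NP ⊆ P/poly. *This holds even if the algorithm takes polynomial advice and need only work when $P$ is regular and $c$ is a function of $x$.*

The proof is in Appendix A.6. The two theorems answer our question. Up to a factor $\operatorname{poly}(m)\log(1/r)$ in the second term and a polynomial change of tolerance, **the lowest tractable level of the CILO loss is $\beta_{\min,P}+\omega_W(t,r)$**, where $t$ bounds the misspecification gap.

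*Remark 1.* When $W$ is a fixed polytope, the hard distributions also satisfy the margin condition of Bennouna et al. (2025, Assumption 8), with $\alpha=1$ and a constant polynomial in $m$. Their observation that nonzero stationary points of the CILO loss are global minimizers is unaffected. The hard step is to find a minimizer other than zero.

### 3.3 Strongly convex decision sets

A set is *$\rho$-strongly convex* if it is an intersection of balls of radius at most $\rho$. For such sets, we cut along the gradient of the one-sample CILO loss at its lowest level. We accept the cut with probability proportional to the *fourth power* of the current regret.

**Theorem 3.**

*(a) Let $W$ be $\rho$-strongly convex, in any dimension. There is an algorithm that uses $n$ samples, with two linear optimizations over $W$ and $O(m^2+md)$ operations per sample. If $\gamma_r(P)\le t$, its output satisfies*

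$$\mathbb E\operatorname{Reg}_P(\hat\theta)\le2(2\rho)^{3/4}(3Nt)^{1/4}.$$

*(b) Let $p>1/4$ and $A>0$. Unless* NP ⊆ P/poly, *no algorithm running in time $\operatorname{poly}(m,1/t,1/r)$ guarantees expected regret $(m\log(4/r))^A\,t^p$ under the same hypothesis. This holds already for intersections of four balls in $\mathbb R^3$, with $\rho$ an absolute constant.*

The proof is in Appendix A.7. The hard set in part (b) depends on $t$.

## 4 Worked examples

For a fixed set $W$, rescaled to diameter $1$, say that $\omega_W$ *has order* $\varphi$ if $\omega_W(t,0)=O(\varphi(t))$ and $\omega_W(t,t^3)=\Omega(\varphi(t))$ as $t\to0$. Theorems 1 and 2 then both hold with $\varphi$ in place of the modulus.

**Theorem 4.** *The blending modulus has the following orders. For a face $F$ of a polytope, $G_F$ denotes $\{u:W^\star(u)\subseteq F\}$.*

| | Decision set | Order |
|---|---|---|
| (a) | A zonoid, such as a box, a permutohedron or an ellipsoid | $t$ |
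| (b) | The half disc | $t\log(1/t)$ |
| (c) | $\{w\in\mathbb R^2:\lVert w\rVert_p\le1,\ w_2\ge0\}$, for $1<p<2$ | $t^{p-1}$ |
| (d) | $\{w\in\mathbb R^d:\lVert w\rVert_2\le1,\ w\ge0\}$, for $d\ge2$ | $1$ |
| (e) | A polytope for which every $G_F$ is convex | $t$ |
| (f) | Any other polytope, such as one with a triangular face | $1$ |

The proof is in Appendix A.8. Row (c) realizes every exponent in $(0,1)$, while polytopes realize none of them. Rows (a) and (d) describe a portfolio of uncorrelated assets under a variance budget, with and without short sales. Forbidding short sales turns a problem with a polynomial approximation ratio into one where constant regret is unavoidable, even when the misspecification gap is $m^{-100}$.

These results determine the dependence on the gap, but not the best power of $m$. As in classification, the upper bounds are informative only when the gap is polynomially small in $m$. The lower bound concerns learners that return a model from the given class, as CILO does, and it uses general feature maps $\Phi$.

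## A Appendix

### A.1 Previous approaches

**Decision-focused learning.** The calibration bounds of Liu and Grigas (2021), including those for strongly convex sets, control regret through excess surrogate risk. That risk need not be small when $\gamma_{\rm dec}$ is. The losses of Huang and Gupta (2024) are consistent under misspecification but nonconvex. We borrow their perturbation of a forecast along the true cost in Lemma 1(c). The closest complexity results are those of Bucarey et al. (2023), which concern exact optimization.

**Classification.** When $W$ is an interval, our problem is agnostic learning of halfspaces. Ratios of order $m$ are classical (Kearns and Li, 1993; Amaldi and Kann, 1998) and are better than Theorem 1 in that case. Constant ratios are NP-hard (Arora et al., 1997), so some factor depending on $m$ must separate our two bounds. The hardness of learning intersections of two halfspaces (Khot and Saket, 2011) is the closest precedent for row (f). The condition in row (e) is local convexity of the normal fan in the sense of Leung and Reiner (2002).

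**Cutting planes.** Learning by the ellipsoid method goes back to Maass and Turán (1994), and restarting to absorb errors is a standard device. The alternative between a shallow cut and an inscribed ball is the rounding argument of Grötschel et al. (1988). The cut in Theorem 3 is the usual one in inverse optimization (Besbes et al., 2021). Cai et al. (2026) give a corruption-robust method for that setting. There, regret is measured by the hidden linear objective, whereas ours is measured by costs that the model cannot represent.

**Constraint satisfaction.** Our question is analogous to robust satisfiability over finite domains (Barto and Kozik, 2016; Dalmau et al., 2016). Convexity as the boundary for exact satisfiability over the reals appears in Bodirsky et al. (2012). Lemma 3 is a scale-free form of an argument of Guruswami et al. (2012) and Briët et al. (2014), and we follow the latter's proof.

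To our knowledge, the modulus, the matching bounds for all convex sets, and the intermediate exponents are new.

### A.2 Elementary properties

**Lemma 1.** *For $a,h>0$, the following hold.*

*(a) $R_r(c,u')\le R_{r+\|u-u'\|}(c,u)$ and $|R_r(c,u)-R_r(c',u)|\le\|c-c'\|$.*

*(b) $R_{ar}(c,au)=R_r(c,u)$ and $R_r(ac,u)=aR_r(c,u)$.*

*(c) $R(c,u-hc+\zeta)\ge R(c,u)-\|\zeta\|/h$.*

*(d) For $t>0$, $\omega_W(t,r)\ge\min(t,1)$ and $\omega_W(s,r)\le\max(1,s/t)\,\omega_W(t,r)$.*

*Proof.* Part (a) holds because $|v^\top(w-w')|\le\|v\|$ for $w,w'\in W$, and (b) is immediate.

For (c), let $w\in W^\star(u)$ attain $R(c,u)$, and let $w'\in W^\star(u-hc+\zeta)$. Then
$$(u-hc+\zeta)^\top(w'-w)\le0\le u^\top(w'-w),$$
so $h\,c^\top(w'-w)\ge-\|\zeta\|$.

For the first claim of (d), take $k=1$, $u_1=0$, and $c$ of norm $\min(t,1)$ along a diameter. For the second, when $s>t$, multiply $c$ by $t/s$. □

### A.3 Key lemma for Theorems 1 and 3

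Write $B^m$ for the unit ball. We use the shallow-cut update (Grötschel et al., 1988, Section 3.3). If an affine function $f$ has range $[-1,1]$ on an ellipsoid $\mathcal E\subset\mathbb R^m$, then $\mathcal E\cap\{f\le1/(2m)\}$ lies in an ellipsoid of volume at most $e^{-1/(20m)}\operatorname{vol}\mathcal E$, computable in $O(m^2)$ operations. All our cuts are at least this deep.

Assume $\gamma_r(P)\le t$. By Lemma 1(b), there is $\theta^\star$ with $\|\theta^\star\|\le1/2$ for which $R^\star:=R_{r/2}(c,\Phi\theta^\star)$ has mean at most $2t$. Let $B^\star\subset B^m$ be the ball of radius $r/4$ around $\theta^\star$. By Lemma 1(a),

$$R_{r/4}(c,\Phi\theta)\le R^\star\qquad\text{for all }\theta\in B^\star.\tag{1}$$

Let $\mathcal E_i$ be the ellipsoid held before sample $i$ is drawn. Let $\tau_i$ and $R_i^\star$ be the score and the value of $R^\star$ for that sample.

**Lemma 2.** *Suppose that $\tau_i\le R_i^\star$ whenever $B^\star\subseteq\mathcal E_i$ and the proposed cut removes a point of $B^\star$. Then $\frac1n\sum_i\mathbb E\tau_i\le3Nt$.*

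*Proof.* Call round $i$ harmful if $B^\star\subseteq\mathcal E_i$, the proposed cut removes a point of $B^\star$, and the cut is applied. Given the past and sample $i$, this has probability at most $R_i^\star$. So the expected number of harmful rounds is at most $2tn$.

After $N$ cuts, the volume is at most $e^{-N/(20m)}\operatorname{vol}B^m<\operatorname{vol}B^\star$. Hence every completed run of $N$ cuts contains a harmful round. The expected number of applied cuts equals $\sum_i\mathbb E\tau_i$, and is therefore at most $N(1+2tn)\le3Ntn$. □

### A.4 Proof of Theorem 1

Pad $\Phi$ with zero columns so that $m>d$. By Lemma 1(d), this changes only $C_d$. Put $\eta=1/(8m)$, and fix an $\eta$-net $\mathcal D$ of the unit sphere of $\mathbb R^d$ of size $(dm)^{O(d)}$.

**Step 1: the cut and its score.** Let $\mathcal E=\mu+AB^m$ be the current ellipsoid and $(\Phi,c)$ the sample. Choose $U\in\mathbb R^{d\times m}$ with orthonormal rows and $\Phi=\Phi U^\top U$. Let $T$ be an affine bijection of $\mathbb R^d$ that maps $U\mathcal E$ onto $B^d$. Define

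$$\mathcal G=\frac{\eta r}{2\sqrt d}\,\mathbb Z^d\cap B^d\cap U\mathcal E,\qquad \tau=\max_{a\in\mathcal D}\ \min_{g\in\mathcal G:\ a^\top Tg\ge2\eta}R_{r/4}(c,\Phi U^\top g),$$

where an empty minimum equals $1$. For a maximizing $a$, the cut keeps $\{\theta:a^\top TU\theta\le4\eta\}$. The function $\theta\mapsto a^\top TU\theta$ has range $[-1,1]$ on $\mathcal E$, and $4\eta=1/(2m)$. The computation takes $(dm/r)^{O(d)}$ operations and evaluations.

**Step 2: Lemma 2 applies.** Suppose that $B^\star\subseteq\mathcal E$ and that $a^\top TU\theta>4\eta$ for some $\theta\in B^\star$. The set $UB^\star$ is a ball of radius $r/4$ inside $B^d\cap U\mathcal E$. The affine function $a^\top T$ is bounded by $1$ in absolute value on this ball, so it is $(4/r)$-Lipschitz.

Move $U\theta$ toward the center of that ball by $\eta r/4$, stopping at the center if it is reached, and round to the grid. This gives $g\in\mathcal G\cap UB^\star$ within distance $\eta r/2$ of $U\theta$. Hence $a^\top Tg\ge2\eta$. Also $\Phi U^\top g=\Phi\theta'$ for some $\theta'\in B^\star$, so (1) gives $\tau\le R^\star$.

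**Step 3: a small score means small regret near the center.** Let $\eta'=\eta/\sqrt d$ and $\theta=\mu+\eta'A\xi$, with $\xi$ uniform in $B^m$. We claim that

$$\mathbb E_\xi\,R(c,\Phi\theta)\le C'_d\,m^{3d/2}\,\omega_W(\tau,r/4).\tag{2}$$

For $\tau=1$ this follows from Lemma 1(d), so let $\tau<1$. Define the affine map $u(z)=\Phi U^\top T^{-1}z$ and the set

$$Z=\{z\in T\mathcal G:\ R_{r/4}(c,u(z))\le\tau\}\subset B^d.$$

We have $\|u(z)\|\le1$ on $Z$. For each $a\in\mathcal D$, some $z\in Z$ has $a^\top z\ge2\eta$. Since $\mathcal D$ is an $\eta$-net, it follows that $\operatorname{conv}Z\supseteq\eta B^d$.

Apply Carathéodory's theorem to the $2d$ points $\pm\eta e_j$, whose convex hull contains $\eta'B^d$. We obtain at most $2d(d+1)$ points of $Z$ whose convex hull contains $\eta'B^d$. Up to a null set, that hull is covered by at most $\binom{2d(d+1)}{d+1}$ nondegenerate simplices with vertices in $Z$. For each such simplex $S$, Definition 1 gives

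$$\int_SR(c,u(z))\,dz\le\operatorname{vol}(B^d)\,\omega_W(\tau,r/4).$$

Now $\Phi\theta=u(z)$ for $z=TU\theta=\eta'M\xi$, where $M$ is a linear map of $B^m$ onto $B^d$ and so has orthonormal rows. Thus $z$ lies in $\eta'B^d$ and has density at most

$$\eta'^{-d}\,\frac{\operatorname{vol}B^{m-d}}{\operatorname{vol}B^m}\le(8m\sqrt d)^d\,m^{d/2}.$$

Here we used $\operatorname{vol}B^j/\operatorname{vol}B^{j-1}=\int_{-1}^1(1-s^2)^{(j-1)/2}ds\ge j^{-1/2}$. Summing over the simplices proves (2).

**Step 4: conclusion.** Draw $\theta_i$ from $\mathcal E_i$ as in Step 3, and return $\hat\theta=\theta_i$ for a uniformly random $i$. Since $\theta_i$ is independent of sample $i$,

$$\mathbb E\operatorname{Reg}_P(\hat\theta)\le C_d'm^{3d/2}\,\frac1n\sum_i\mathbb E\,\omega_W(\tau_i,r/4).$$

By Lemma 1(d), $\omega_W(\tau_i,r/4)\le(1+\tau_i/(Nt))\,\omega_W(Nt,r/4)$. Lemma 2 now gives the first inequality of the theorem with $C_d=4C'_d$, and Lemma 1(d) gives the second. □

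### A.5 Key lemma for Theorem 2

We use the hardness of Smooth Label Cover (Guruswami et al., 2012), as stated by Briët et al. (2014, Theorem 2.1). For all $\psi,\chi>0$, there are integers $L,L'$, and an integer $D$ depending only on $\psi$, for which the following problem is NP-hard.

The input is a regular graph with a map $\pi_{ev}:[L]\to[L']$ for each edge $e$ and endpoint $v$. It has three properties:

- Every fiber of every $\pi_{ev}$ has at most $D$ elements.
- For each $v$ and $a\ne a'$, at most a fraction $\chi$ of the edges at $v$ have $\pi_{ev}(a)=\pi_{ev}(a')$.
- Every fraction $\sigma$ of the vertices spans at least a fraction $\sigma^2/2$ of the edges.

A labeling $(a_v)$ satisfies $e=vv'$ if $\pi_{ev}(a_v)=\pi_{ev'}(a_{v'})$. The problem is to decide whether some labeling satisfies all edges, or every labeling satisfies less than a fraction $\psi$ of them.

Call a vector $y\in\mathbb R^L$ *$\nu$-peaked* if $\|y\|_\infty>\nu\|y\|$.

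**Lemma 3.** *For every $\nu\in(0,1)$ there is $L$ such that, given a rational subspace $S\subseteq(\mathbb R^L)^V$, it is NP-hard to distinguish the following cases.*

*Yes: some $y\in S$ has a standard basis vector in every block $y_v$.*

*No: every $y\in S$ has fewer than $\nu|V|$ blocks that are $\nu$-peaked.*

*Proof.* Take $\psi=\nu^6/1024$ and then $\chi=\psi/D^4$. Let $V$ be the vertex set, and define $S$ by

$$\sum_{a\in\pi_{ev}^{-1}(j)}y_{v,a}=\sum_{a\in\pi_{ev'}^{-1}(j)}y_{v',a}\qquad\text{for all }e=vv',\ j\in[L'].\tag{3}$$

A labeling that satisfies all edges gives the Yes case.

Conversely, suppose that some $y\in S$ has at least $\nu|V|$ peaked blocks. For peaked $v$, let

$$A_v=\{a:|y_{v,a}|\ge\nu\|y_v\|/4\},\qquad A'_v=\{a:|y_{v,a}|\ge\nu\|y_v\|/(4D)\}.$$

Then $|A_v|\le16/\nu^2$ and $|A_v'|\le16D^2/\nu^2$. At most a fraction $\chi(16D^2/\nu^2)^2=\nu^2/4$ of the edges have a peaked endpoint $v$ at which $\pi_{ev}$ is not injective on $A'_v$. So at least a fraction $\nu^2/4$ of the edges have two peaked endpoints and injectivity at both.

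Take such an edge $e=vv'$, with $\|y_v\|\ge\|y_{v'}\|$. Let $a$ index a coordinate of $y_v$ of largest magnitude, and put $j=\pi_{ev}(a)$. The other indices in this fiber lie outside $A_v'$, so the left side of (3) has magnitude at least $3\nu\|y_v\|/4$. On the right side, the indices outside $A'_{v'}$ contribute at most $\nu\|y_{v'}\|/4$, and at most one index $a'$ lies in $A'_{v'}$. Hence $a'$ exists and $|y_{v',a'}|\ge\nu\|y_{v'}\|/2$, so $a'\in A_{v'}$.

Label each peaked $v$ by an independent uniform element of $A_v$. The expected fraction of satisfied edges is at least $(\nu^2/4)(\nu^2/16)^2=\psi$. This is impossible for a negative instance. □

### A.6 Proof of Theorem 2

Write $\omega=\omega_W(t,r)$. Apply Lemma 3 with $\nu=1/(6(d+1))$, and put $m=L|V|$.

**Step 1: a stable witness for the modulus.** Choose $c^\circ,u_1^\circ,\dots,u_k^\circ$ as in Definition 1, with expected regret at least $\omega/2$. Put $\delta=r^2/32$. Choose a rational $c$ in the unit ball within $\delta$ of $c^\circ$, and rational vectors $u_j$ within $\delta$ of $u_j^\circ-(r/2)c^\circ$. Then $\|u_j\|\le2$, and Lemma 1(a) gives

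$$R_{r/4}(c,u_j)\le t+\delta\le2t.\tag{4}$$

For $\lambda$ in the simplex and $\|\zeta\|\le\delta$, parts (a) and (c) of Lemma 1 give

$$R\Big(c,\sum_j\lambda_ju_j+\zeta\Big)\ge R\Big(c^\circ,\sum_j\lambda_ju^\circ_j\Big)-\frac{4\delta}{r}-\delta.$$

Since $4\delta/r+\delta\le r/4\le\omega/4$, we obtain

$$\mathbb E_\lambda\inf_{\|\zeta\|\le\delta}R\Big(c,\sum_j\lambda_ju_j+\zeta\Big)\ge\omega/4.\tag{5}$$

Also choose a rational $c_0$ in the unit ball with $R(c_0,0)\ge3/4$. For $\alpha>0$ and $s\ge0$, the definition of $R_s$ and Lemma 1(c) give

$$R_s(c_0,\alpha c_0)\le s/\alpha,\qquad R(c_0,-\alpha c_0+\zeta)\ge3/4-\|\zeta\|/\alpha.\tag{6}$$

These vectors depend only on $m$ and need $O(\log m)$ bits. They are given to the reduction as advice.

**Step 2: the distribution.** For $\theta\in\mathbb R^m$, let $y$ be its orthogonal projection onto $S$, and let $s_v=\sum_ay_{v,a}$. We specify $\Phi$ by giving the forecast as a linear function of $\theta$.

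Put $\kappa=\delta/(32kLm)$, and fix a power of two $\varepsilon\in[\kappa/(2dm),\kappa/(dm)]$. Draw $v$ uniformly from $V$. Draw a $d\times m$ matrix $\Xi$ with independent entries uniform on $[-\varepsilon,\varepsilon]$, so that $\|\Xi\theta\|\le\kappa\|\theta\|_\infty$. Then choose one of two tests with equal probability.

- *Sign test.* Draw $a\in[L]$ and $\xi\in\{\pm1\}^m$ uniformly. The cost is $c_0$, and the forecast is
$$\Big(y_{v,a}+\frac{s_v}L+\frac{\xi^\top\theta}{2m}\Big)c_0+\Xi\theta.$$
- *Blend test.* Draw a map $J:[L]\to[k]$ and $g\in[0,1]^k$ uniformly. The cost is $c$, and the forecast is
$$\sum_jg_jp_ju_j+\Xi\theta,\qquad\text{where } p_j=\sum_{a:\,J(a)=j}y_{v,a}.$$

The context records all the random choices, so it determines the cost. The feature matrices have norm at most $4L$. To obtain $P$, divide the features by $4L$ and the costs by $2$. Steps 3 and 4 compute before this rescaling.

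For $\theta\ne0$, the vector $\Xi\theta$ has a density. The forecasts with several optimal decisions form a null set, because a support function is differentiable almost everywhere. Hence $P$ is regular. Moreover, for distinct $w,w'\in W$, the variable $(w-w')^\top\Xi\theta$ has density at most $\sqrt m/(2\varepsilon\|w-w'\|_\infty\|\theta\|)$. A union bound over pairs of vertices proves Remark 1.

**Step 3: the Yes case.** Let $\theta=y$ have a basis vector in every block. Then $\|\theta\|_\infty=s_v=1$ and $\|\theta\|_1=m/L$. Use tolerance $r_0=r^2/(8L)$. Since $\kappa\le r_0$, Lemma 1(a) lets us discard $\Xi\theta$ if we double the tolerance.

In a sign test, the coefficient of $c_0$ is at least $1/(2L)$. By (6), the regret is at most $4Lr_0\le t$.

In a blend test, the forecast is $g_ju_j$ for one index $j$, which is independent of $g$. If $g_j\ge r$, then Lemma 1(b) and (4) bound the regret by $2t$. The event $g_j<r$ has probability $r\le t$.

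So the expected regret at tolerance $r_0$ is at most $(t+3t)/2=2t$. After rescaling the data and normalizing $\theta$, we get $\gamma_{r'}(P)\le t$ whenever $b\le1/(32L^2)$.

**Step 4: blocks that are not peaked incur regret.** We show that, for any $\theta$, the expected regret given $v$ is at least $b'\omega$ whenever $y_v$ is not $\nu$-peaked. Here $b'>0$ depends only on $d$.

If $\theta=0$, every sign test has regret at least $3/4$. Otherwise, scale so that $\|\theta\|_\infty=1$. There are two cases.

*Case 1: $y_{v,a}+s_v/L<1/(4m)$ for some $a$.* We have $\xi^\top\theta\le-1$ with probability at least $1/4$, by fixing the sign at a largest coordinate and using the symmetry of the remaining sum. So with probability at least $1/(4L)$, the coefficient in the sign test is below $-1/(4m)$. By (6), the regret is then at least $3/4-4m\kappa\ge1/2\ge\omega/2$.

*Case 2: $y_{v,a}+s_v/L\ge1/(4m)$ for all $a$.* Summing over $a$ gives $s_v\ge1/(8m)$. Also

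$$\|y_v\|_1\le\sum_a(y_{v,a}+s_v/L)+s_v=3s_v.$$

Since $y_v$ is not peaked, each coordinate has magnitude at most $3\nu s_v\le s_v/(2k)$. Split $[L]$ into $k$ intervals, ending the $j$th, for $j<k$, when the partial sums first reach $js_v/k$. The resulting map $J$ has $s_v/(2k)\le p_j\le s_v$ for every $j$. It is drawn with probability $k^{-L}$.

Given this $J$, the vector $z=(g_jp_j/s_v)_j$ is uniform on a box that contains $[0,1/(2k)]^k$ and has volume at most $1$. With probability at least $(2k)^{-k}/(2\,k!)$, it lies in the shell

$$\{z\ge0:\ 1/(4k)\le\|z\|_1\le1/(2k)\}.$$

Conditionally on this event, $\lambda=z/\|z\|_1$ is uniform on the simplex. Dividing the forecast by $s_v\|z\|_1\ge1/(32km)$ gives $\sum_j\lambda_ju_j+\zeta$ with $\|\zeta\|\le\delta$. By (5), the conditional expected regret is at least $\omega/4$.

All the probabilities above are bounded below in terms of $d$, which proves the claim.

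**Step 5: conclusion.** Let $b=\min\{b'/4,\,1/(32L^2)\}$. By Step 4, $\operatorname{Reg}_P(\theta)<b\omega$ forces more than half of the blocks of $y$ to be peaked.

Run the assumed algorithm on samples from $P$, generating as many digits as it reads. Accept if more than half of the blocks of its projected output are peaked. By Step 3, a Yes instance is accepted with probability at least $2/3$. A No instance is never accepted. Amplifying and fixing the randomness gives NP ⊆ P/poly. □

### A.7 Proof of Theorem 3

**Part (a).** For a unit vector $u$ with minimizer $w_u$, strong convexity gives (Vial, 1982)

$$u^\top(w-w_u)\ge\|w-w_u\|^2/(2\rho)\qquad\text{for all }w\in W.\tag{7}$$

Since $W$ has diameter $1$, we have $2\rho\ge1$. Put $K=2(2\rho)^{3/4}$ and fix $w_c\in W^\star(c)$. We claim that, for every $u$ and every $w\in W$,

$$u^\top(w-w_c)\le0\quad\Longrightarrow\quad c^\top(w-w_c)\le K\,R(c,u)^{1/4}.\tag{8}$$

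This is clear if $c=0$ or $u=0$. Otherwise, normalize $u$ and put $\Delta=\|w_u-w_c\|\le1$. Applying (7) to $c/\|c\|$ gives $\|c\|\Delta^2\le2\rho R(c,u)$. Applying it to $u$ gives

$$\|w-w_u\|^2/(2\rho)\le u^\top(w-w_u)\le u^\top(w_c-w_u)\le\Delta.$$

Hence $\|w-w_c\|\le\Delta+\sqrt{2\rho\Delta}\le2\sqrt{2\rho\Delta}$. Multiplying by $\|c\|\le1$ proves (8).

Let $\mu$ be the current center, and let $w\in W^\star(\Phi\mu)$ attain $R(c,\Phi\mu)$. This point is the unique minimizer if $\Phi\mu\ne0$, and a maximizer of $c^\top w$ otherwise. Put

$$q=\Phi^\top(w_c-w),\qquad\tau=\big(R(c,\Phi\mu)/K\big)^4.$$

The cut keeps $\{\theta:q^\top\theta\le q^\top\mu\}$. If $q=0$, use any central cut.

We have $q^\top\mu\ge0$, so every removed $\theta$ has $q^\top\theta\ge0$. By (8), it satisfies $\tau\le R(c,\Phi\theta)$. In view of (1), Lemma 2 applies. Return the center of a uniformly random $\mathcal E_i$. By Jensen's inequality, its expected regret is

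$$\frac Kn\sum_i\mathbb E\,\tau_i^{1/4}\le K(3Nt)^{1/4}.$$

**Part (b).** From here to the end of the paper, we negate costs and forecasts, so that decisions *maximize*. We also ignore rescalings of $W$ and of the forecasts by bounded factors, which change regrets and tolerances only by bounded factors.

For $0<s\le1/10$, let $w_\pm=(\pm s^2,0,0)$ and $u_\pm=(\pm1,0,1)$. Let $W_s$ consist of the points $w=(x,y,z)$ with

$$\|w\|^2-y\le s^4,\qquad\|w\|^2+z-sy\le s^4,\qquad u_\pm^\top(w-w_\pm)+\|w-w_\pm\|^2\le0.\tag{9}$$

These are four balls of radius at most $1$. Substitution shows that $W_s$ contains $w_+$, $w_-$, $(0,s/2,s^2/8)$ and $(0,1/4,-1/4)$. So its diameter lies between $1/4$ and $2$.

Let $c=(0,-1,0)$. The minimum of $y$ on $W_s$ lies in $[-s^4,0]$, so the regret of $w$ lies in $[y,y+s^4]$. By the last two constraints, every $s^8$-optimal decision for $u_\pm$ is within $s^4$ of $w_\pm$. Therefore

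$$R_{s^8}(c,u_\pm)\le2s^4.$$

A uniform blend of $u_+$ and $u_-$ is $(a,0,1)$, with $a$ uniform on $[-1,1]$. Let $|a|\le1/16$, and let $w$ be a maximizer. Comparison with $(0,s/2,s^2/8)$ gives $ax+z\ge s^2/8$. The last two constraints give $|x|+z\le s^2$. Together these imply $z\ge s^2/16$. The second constraint in (9) then gives $y\ge s/16-s^3\ge s/20$.

So the expected regret of the blend is at least $s/320$. Taking $s$ to be a small constant multiple of $t^{1/4}$ yields $\omega_{W_s}(t,t^3)=\Omega(t^{1/4})$.

Apply Theorem 2 with $t=m^{-B}$ and $r=t^3$, where $B(p-1/4)>A$. For large $m$,

$$3\,(m\log(4/r'))^A\,t^p<b\,\omega_{W_s}(t,r).$$

By Markov's inequality, an algorithm with the guarantee in (b) would meet the hypothesis of Theorem 2. □

### A.8 Proof of Theorem 4

Lower bounds of order $t$ follow from Lemma 1(d), and upper bounds of order $1$ are trivial. For the other upper bounds, it suffices to take $\|c\|=1$ and $t$ small. This follows from Lemma 1(b), because $\varphi(t)/t$ is nonincreasing for each listed order $\varphi$.

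**Row (a).** After translation, a zonoid has support function $h(u)=\int|u^\top z|\,d\mu(z)$ for a nonnegative measure $\mu$. In terms of the directional derivative of $h$,

$$R(c,u)=h(c)+h'(u;-c)=2\int|c^\top z|\,\mathbf 1\{(c^\top z)(u^\top z)\le0\}\,d\mu(z).$$

If the indicator equals $1$ for a blend, it equals $1$ for some $u_j$. So every blend has regret at most $(d+1)t$.

**Rows (b) and (c).** Let $1<p\le2$, let $q$ be the conjugate exponent, and put $s=t^{p-1}$. For $u\ne0$, every maximizer has second coordinate

$$Y(u)=\big(\max(u_y,0)/\|u\|_q\big)^{1/(p-1)}.$$

We compare the modulus with

$$I(s)=\int_0^1\min\{1,(s/a)^{1/(p-1)}\}\,da.$$

This has order $s$ for $p<2$, and order $s\log(1/s)$ for $p=2$.

*Lower bound.* Take $c=(0,-1)$ and $u_\pm=(\pm1,s)$, so that $Y(u_\pm)\le t$. The $\ell_p$ disc is strongly convex, so $R_{t^2}(c,u_\pm)=O(t)$. A uniform blend is $(a,s)$ with $a$ uniform on $[-1,1]$, and its expected regret is $\Omega(I(s))$.

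*Upper bound.* Let $S_\sigma$ be the segment of decisions with regret exactly $\sigma$. Denote its length by $l(\sigma)$ and its midpoint by $o_\sigma$. The function

$$f_u(\sigma)=\max_{w\in S_\sigma}u^\top w=u^\top o_\sigma+\tfrac12\,l(\sigma)\,|u^\top c^\perp|$$

is concave in $\sigma$, and $R(c,u)$ is its largest maximizer.

Suppose first that $l(2t)\ge l(t)$. Then $u\mapsto f_u(2t)-f_u(t)$ is convex. It is negative at each $u_j$, and hence at every blend. So every blend has regret at most $2t$.

Otherwise, the concave function $l$ attains its maximum at some $\sigma\le2t$. This maximum is at least the diameter $l_0$ of an inscribed disc. As $t\to0$, such segments can accumulate only on a face of length at least $l_0$, and the base is the only such face. So for small $t$ we have $c_y\le-1/2$, and by symmetry we may assume $c_x\ge0$.

The regret of $(x,y)$ is now $c_x(1-x)+|c_y|y$. The longest segment lies in $\{y\le4t\}$, so it contains a point with $1-x\ge l_0/2$. Hence $c_x=O(t)$, and

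$$R(c,u)\le O(t)+Y(u)\quad(u\ne0),\qquad Y(u_j)\le2t.$$

The second inequality implies $u_{j,y}\le Cs|u_{j,x}|$. Put $M=\max_j|u_{j,x}|$. If $M=0$, all the $u_j$ point straight down, and $Y$ vanishes on their blends. If $M>0$, every blend has $u_y\le CsM$.

In the latter case, either the numbers $u_{j,x}$ span an interval shorter than $M/2$, so that $|u_x|\ge M/2$, or $u_x$ has a uniform or triangular density bounded by $4/M$. Either way, $\mathbb P(|u_x|\le aM)\le8a$ for all $a>0$. It follows that $\mathbb E\,Y(u)\le I(8Cs)$, as required.

**Row (d).** Let $c=-e_1$, so the regret of $w$ is $w_1$. Let $u_+=te_1+e_2$ and $u_-=-(t/4)e_1-e_2$. A $t^2$-optimal decision for $u_+$ is within $O(t)$ of $u_+/\|u_+\|$, and one for $u_-$ has $w_1\le4t$. So $R_{t^2}(c,u_\pm)=O(t)$. For $1/4<\lambda<1/2$, the blend $\lambda u_++(1-\lambda)u_-$ has a positive first coordinate and a negative second coordinate. Its maximizer is $e_1$, which has regret $1$.

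**Row (e).** Work in the affine hull of $W$. By linear programming duality, the regret of $w$ equals $\sum_Fa_F\,\mathrm{sl}_F(w)$. Here the sum is over facets, $a_F\ge0$, and $\mathrm{sl}_F(w)\in[0,1]$ is the distance from $w$ to the hyperplane of $F$. Let $\sigma$ be the smallest positive value of any $\mathrm{sl}_F$ at a vertex.

If $a_F>t/\sigma$, then all the $u_j$ lie in $G_F$. So do their blends, and $F$ contributes nothing to the regret. Every other facet contributes at most $t/\sigma$.

**Row (f).** Take $u_\pm\in G_F$ having a blend with an optimal vertex $w\notin F$. The set $G_F$ is open, so we may add to both $u_\pm$ a small multiple of a vector exposing $w$. Then $w$ is the unique optimum on a subsegment of positive length. Let $c$ expose $F$. The expected regret of a uniform blend is a positive constant, while $R_r(c,u_\pm)=O(r)$. Hence the order is $1$.

Finally, suppose that $u_0$ exposes a triangular face, and let $F$ be one of its edges. Choose $v$ whose minimum and maximum on the triangle are attained only at the two ends of $F$. Choose $v'$ exposing the third vertex. For small $\epsilon>0$, the forecasts $u_0\pm\epsilon v+\epsilon^2v'$ lie in $G_F$, and their midpoint does not. □
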